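# Energy-Guided Learning for the Heat Equation with Shallow Networks: Logarithmic Horizon and Sharp Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat equation can be solved approximately by minimizing a space-time energy with weight $e^{-t/\epsilon}$. Zhou, Chen and Teng (2026) build an estimator on this energy, analyze it on a fixed wavelet space, and implement it with neural networks. We ask how far in time a network trained on this energy can see. For shallow ReLU$^k$ networks of width $K$ with polynomially bounded weights, we prove that there is a horizon of order $\epsilon\log(K/\epsilon)$. For a randomly perturbed smooth solution, changing the source after this time leaves every global minimizer almost unchanged on the whole space-time domain. Consequently, the worst-case error of the Ritz method with the best $\epsilon$ is exactly of order $1/\log K$, although the same networks approximate the solution at rate $K^{-1/2}$. Exact solution labels do not remove the obstruction when the energy carries a weight of at least $e^{T/\epsilon}$: the required width is then exponential in $1/\epsilon$. Finally, we show that feeding the network's own output into the debiasing term of Zhou, Chen and Teng restores a polynomial rate without any labels.

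## 1 Introduction

Variational methods are attractive for learning solutions of partial differential equations (PDEs) because they turn approximation theory into error bounds. In the deep Ritz method (E and Yu, 2018), the global minimizer over a class of networks is the best approximation of the solution in the energy norm. For elliptic problems, an expressive class therefore yields an accurate minimizer.

We study the corresponding question for the heat equation

$$
u_t-\Delta u=f\ \text{ in }\Omega_T:=\Omega\times(0,T),\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=0. \tag{1.1}
$$

The role of the Dirichlet energy is played by the weighted energy functional

$$
I_\epsilon(v)=\int_{\Omega_T}e^{-t/\epsilon}\Big(\frac12|v_t|^2+\frac1{2\epsilon}|\nabla v|^2-\frac1\epsilon fv\Big)\,dx\,dt. \tag{1.2}
$$

Its minimizer $u_\epsilon$ is within $O(\epsilon)$ of a smooth solution $u^*$. Zhou, Chen and Teng (2026) combine (1.2) with a Sobolev regression term and a debiasing term computed from solution labels. Their bounds contain the factor $e^{T/\epsilon}$ and concern a fixed truncated basis, whereas their experiments train the hidden layers of a network.

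This difference matters. Over a fixed linear space the minimizer is linear in $f$, so its response to the late part of the source does not depend on the early part. In a trained network, early and late times compete for the same neurons, and the weight in (1.2) favors early times exponentially. This leads to our question:

> *Up to what time does the network that minimizes the weighted energy respond to the source, and what convergence rate does this allow?*

It is clear that *some* approximate minimizers are wrong at late times, since late errors cost little. That observation says nothing about exact minimizers. Indeed, $u_\epsilon$ becomes more accurate on all of $\Omega_T$ as $\epsilon\to0$. Our lower bounds hold for *every* global minimizer over the network class, with noiseless data and exact integration.

### 1.1 Our Contribution

**A logarithmic horizon.** Consider networks of width $K$ whose outer weights have $\ell^1$ norm at most $R$. Under a mild nondegeneracy condition, every neuron of a minimizer has a kink that passes through the region $t\lesssim\epsilon\log(2KR/\epsilon)$. After a small random perturbation of the solution, the minimizer is also almost independent of the source beyond that time (Theorem 3.1).

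**Sharp rate and necessary width.** For polynomial $R$, the optimally tuned Ritz method has worst-case error of order $1/\log K$. This holds in every dimension, for every ReLU power, and for smoothness classes of arbitrarily high order (Theorem 3.2). For the labeled loss with a large energy weight, the width needed for any small fixed accuracy is $\exp(\Theta(1/\epsilon))$ (Theorem 3.3). For these networks, exponential dependence on $1/\epsilon$ is thus a property of the estimator and cannot be removed by a better analysis.

**Debiasing without labels.** We keep $\epsilon$ fixed and replace the label in the debiasing term by the previous iterate. The same networks then converge at rate $K^{-1/4}$ (Theorem 3.4).

### 1.2 Relevant Work

**Weighted energies.** Elliptic regularization by exponentially weighted functionals was developed by Ilmanen (1994) and Mielke and Stefanelli (2011), among others. The closest work on learning is Zhou, Chen and Teng (2026), from which we take all our loss functionals. We use none of its theorems. We know of no earlier lower bound for network minimizers of (1.2).

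**Neural variational solvers.** Lu et al. (2022) study statistical rates for elliptic Ritz methods, and Makridakis (2026) surveys stability and convergence of neural minimizers. Georgoulis et al. (2022) and Carini et al. (2022) treat parabolic problems by time stepping, which our lower bounds do not concern. Sequences of Ritz problems are used for nonsymmetric equations by Uriarte et al. (2022) and Herrera et al. (2026). The telescoping argument for Theorem 3.4 follows the analysis of the proximal point method (Rockafellar, 1976).

**Quantization and identifiability.** The nearest precedent for the horizon comes from quantization. The largest point of an optimal quadratic $K$-point quantizer of the exponential law with mean $\epsilon$ lies at $3\epsilon\log K+O(\epsilon)$ (Pagès and Sagna, 2012). We borrow their comparison between the gain from adding a point and the cost of deleting one.

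Neurons, however, are not localized, so locating their kinks does not determine the network at late times. We need two further tools. The first is a continuous form of the isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006). The second is an extrapolation inequality for shallow networks. Exact identifiability is studied by Stock and Gribonval (2021), and stable identification of separated neurons by Xu et al. (2021). We need a quantitative bound without separation, and prove one in Lemma D.2.

## 2 Method

### 2.1 Loss Functions

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary, and let $0<\epsilon\le1$. Fix $\omega\in C_c^\infty(\mathbb R^d)$ that is positive in $\Omega$ and satisfies $\omega=0$ and $\nabla\omega\ne0$ on $\partial\Omega$. Put $\rho(x,t)=t\,\omega(x)$. Fix integers $k\ge1$ and $s\ge d+k+3$. The solution class is

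$$
\mathcal U=\{\rho U:\ \|U\|_{C^s(\mathbb R^{d+1})}\le1\}.
$$

Each $u^*\in\mathcal U$ solves (1.1) with $f=u_t^*-\Delta u^*$.

Let $V$ consist of the functions in $H^1(\Omega_T)$ that vanish at $t=0$ and on $\partial\Omega\times(0,T)$. For $v\in V$, the debiasing term of Zhou, Chen and Teng is

$$
\begin{aligned}
M_\epsilon(v,u)&=\int_{\Omega_T}e^{-t/\epsilon}v\,u_{tt}-e^{-T/\epsilon}\int_\Omega v(\cdot,T)\,u_t(\cdot,T)\\
&=-\int_{\Omega_T}e^{-t/\epsilon}\Big(v_t-\frac v\epsilon\Big)u_t .
\end{aligned}\tag{2.1}
$$

The second line follows by integration by parts, and it defines $M_\epsilon(v,u)$ for all $u\in V$. We consider

$$
J_\theta(v;u^*)=I_\epsilon(v)+\theta M_\epsilon(v,u^*),\qquad\theta\in\{0,1\},
$$

together with their total loss

$$
L_{\epsilon,\beta}(v)=\|v-u^*\|_{H^1_tH^1_x}^2+\beta J_1(v;u^*).
$$

The associated energy norm is

$$
\|v\|_\epsilon^2=\int_{\Omega_T}e^{-t/\epsilon}\big(|v_t|^2+\epsilon^{-1}|\nabla v|^2\big).
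$$

The following facts are standard, and we include a proof in Appendix B.

**Proposition 2.1 (Structure of the loss).** *Let $u^*\in\mathcal U$ and let $u_\epsilon$ minimize $I_\epsilon$ over $V$. Up to additive constants,*

$$
J_0(v;u^*)=\tfrac12\|v-u_\epsilon\|_\epsilon^2,\qquad J_1(v;u^*)=\tfrac12\|v-u^*\|_\epsilon^2 .
$$

*Moreover, $\|u_\epsilon-u^*\|_{L^2_tH^1_x}\le C\epsilon$ and $\|\partial_tu_\epsilon\|_{L^2(\Omega_T)}\le C$.*

### 2.2 Loss Minimization over Shallow Networks

Write $z=(x,t)$ and $\sigma(r)=\max(r,0)^k$. Let $B$ be a closed ball of radius $b_0\ge1$ about the origin that contains the $1$-neighborhood of $\Omega_T$. A *neuron* is a function $g(z)=\sigma(w\cdot z-b)$ with $|w|=1$ and $|b|\le b_0$. Its *kink* is the hyperplane $\{w\cdot z=b\}$. For $K,R\ge1$, define

$$
\mathcal N_{K,R}=\Big\{\rho\Big(P+\sum_{j=1}^Ka_jg_j\Big):\ g_j\text{ neurons},\ \sum_j|a_j|\le R,\ P\text{ a polynomial of degree}\le k\Big\}.
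$$

The factor $\rho$ imposes the initial and boundary conditions (Lagaris et al., 1998). The polynomial $P$ is a skip connection (Parhi and Nowak, 2021). All parameters are trained.

Minimizers exist, because the neuron parameters range over a compact set and the losses are coercive in $P$. By Lemma D.1 there is a constant $R_0$ such that $\mathcal N_{K,R_0}$ approximates every element of $\mathcal U$ to within $CK^{-1/2}$ in $H^1(\Omega_T)$.

For fixed $\theta$, we write

$$
\mathcal M_\eta(u)=\Big\{v\in\mathcal N_{K,R}:\ J_\theta(v;u)\le\min_{\mathcal N_{K,R}}J_\theta(\cdot\,;u)+\eta\Big\},\qquad \Lambda=\frac{2KR}{\epsilon}.
$$

## 3 Theoretical Results

### 3.1 The Horizon

Call a solution *nondegenerate* if its source satisfies $\partial_t^{k+2}f(\cdot,0)\not\equiv0$ in $\Omega$. An example is any nonzero multiple of $\omega(x)t^{k+3}$.

Let $e_1,e_2,\dots$ be the real trigonometric system on $[-2b_0,2b_0]^{d+1}$, bounded by $1$ and ordered by increasing frequency. Given a nondegenerate $u^\circ\in\frac12\mathcal U$ and $\gamma>0$, put

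$$
u=u^\circ+\rho Z,\qquad Z=\gamma\sum_{n\ge1}n^{-s-2}\xi_ne_n, \tag{3.1}
$$

where the $\xi_n$ are independent and uniform on $[-1,1]$. Since $\|Z\|_{C^s}\le C\gamma$, we may assume that $\|Z\|_{C^s}\le\frac14$.

**Theorem 3.1 (Logarithmic horizon).** *For every sufficiently small $\gamma>0$ there is a constant $A$ with the following property. Let $\theta\in\{0,1\}$ and suppose that*

$$
t_*:=A\,\epsilon\log\Lambda\le T.
$$

*(i) For every realization of (3.1) and every global minimizer of $J_\theta(\cdot\,;u)$ over $\mathcal N_{K,R}$, each neuron with nonzero outer weight has a kink that meets $\Omega\times(0,t_*)$.*

*(ii) With probability at least $1-1/\Lambda$, the following holds simultaneously for all $u'\in\mathcal U$ that agree with $u$ for $t\le t_*$:*

$$
\|v-v'\|_{L^\infty(\Omega_T)}\le\frac1\Lambda\qquad\text{for all }v\in\mathcal M_{\Lambda^{-A}}(u),\ v'\in\mathcal M_{\Lambda^{-A}}(u').
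$$

Two solutions agree up to time $t_*$ exactly when their sources do. The conclusion of (ii) holds on all of $\Omega_T$, including the region where $u$ and $u'$ differ.

### 3.2 Convergence Rates

**Theorem 3.2 (Sharp rate of the weighted Ritz method).** *Fix $p>0$. There are constants $c,C,\alpha,K_0>0$ such that the following hold for $K\ge K_0$.*

***Lower bound.*** *For every $\epsilon\in(0,1]$ and $1\le R\le K^p$, there is $u^*\in\mathcal U$ for which every minimizer $\hat u$ of $I_\epsilon$ over $\mathcal N_{K,R}$ satisfies*

$$
\|\hat u-u^*\|_{L^2(\Omega_T)}\ge\frac c{\log K}.
$$

*If $\epsilon\le c/\log K$, the right side can be replaced by $c$.*

***Upper bound.*** *For $R=K^p$, every $u^*\in\mathcal U$, every minimizer $\hat u$ and every $\tau\in(0,T]$,*

$$
\|\hat u-u^*\|_{L^2(0,\tau;H^1(\Omega))}\le C\big(\epsilon+e^{\tau/(2\epsilon)}\epsilon^{-3/2}K^{-\alpha}\big). \tag{3.2}
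$$

*In particular, for $R=K^p$ and any selection of minimizers,*

$$
\inf_{0<\epsilon\le1}\ \sup_{u^*\in\mathcal U}\ \|\hat u-u^*\|_{L^2(\Omega_T)}\asymp\frac1{\log K},
$$

*and $\epsilon=T/(\alpha\log K)$ attains this order.*

The rate reflects two opposing requirements. The horizon reaches $T$ only if $\epsilon\gtrsim1/\log K$, and the bias is of order $\epsilon$.

We next allow exact labels on the whole domain. We take $k\ge2$ so that the networks belong to $H^1_tH^1_x$.

**Theorem 3.3 (Necessary width with labels).** *Let $k\ge2$ and $R\ge R_0$. There are constants $c,C>0$ such that the minimizers $\hat u$ of $L_{\epsilon,\beta}$ over $\mathcal N_{K,R}$ have the following properties.*

*(i) For all $\beta\ge0$ and $u^*\in\mathcal U$,*

$$
\|\hat u-u^*\|_{L^2(\Omega_T)}^2\le C\,\frac{\min\{1+\beta,\ e^{T/\epsilon}\}}K .
$$

*(ii) If $\beta\ge e^{T/\epsilon}$, $\epsilon\le c$ and $KR\le e^{c/\epsilon}$, there is $u^*\in\mathcal U$ for which every minimizer satisfies $\|\hat u-u^*\|_{L^2(\Omega_T)}\ge c$.*

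*Remark.* In their supercritical regime, Zhou, Chen and Teng choose $\beta$ to be $e^{T/\epsilon}$ times a growing function of the sample size. Part (ii) shows what happens when a weight of this size is transferred to trained shallow networks. Below exponential width the error is of order one, while the same labels with $\beta=0$ give $O(K^{-1/2})$. Part (ii) makes no claim about their wavelet estimator or about the small values of $\beta$ in their experiments.

### 3.3 Debiasing without Labels

The term $M_\epsilon(v,u^*)$ removes the bias for any $\epsilon$, but it requires the unknown solution. By (2.1) it involves only first derivatives, so a network can take the place of $u^*$. Put $v^0=0$, and let $v^{j+1}$ minimize

$$
v\longmapsto I_\epsilon(v)+M_\epsilon(v,v^j) \tag{3.3}
$$

over $\mathcal N_{K,R}$ up to an additive error $\eta\ge0$. This iteration uses only the source $f$.

**Theorem 3.4 (Polynomial rate by self-debiasing).** *Let $u^*\in\mathcal U$, $R\ge R_0$ and $\zeta:=RK^{-1/2}+\eta^{1/2}\le1$. For $n=\lceil1/\zeta\rceil$,*

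$$
\frac1n\sum_{j=1}^n\|v^j-u^*\|_{L^2_tH^1_x}^2\le Ce^{T/\epsilon}\zeta .
$$

With $\epsilon=1$, $R=R_0$ and $\eta\le1/K$, a uniformly chosen iterate is a network of width $K$ with root mean square error $O(K^{-1/4})$.

## 4 Discussion

The weighted energy gives a best approximation in a norm that discounts the future, and a trained network allocates its neurons accordingly. Better optimization can then make the solution worse. For $\theta=1$ and $R\ge R_0$, Lemma D.1 provides a network with error $O(K^{-1/2})$ and excess loss $O(1/K)$. Yet when the horizon is below $T/2$, there are solutions for which every network with excess loss at most $\Lambda^{-A}$ has error of order one (Lemma C.5). Theorem 3.4 suggests keeping $\epsilon$ of order one and removing the bias by iteration.

Our results concern population losses. They extend to a sampled loss when it approximates the population loss uniformly within the stated tolerances. We have not determined the best constant in the horizon, and we do not claim that the exponent $1/4$ is optimal. The proofs use the kinks of shallow ReLU$^k$ networks, so the corresponding questions for deep or $\tanh$ networks remain open.

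# Appendix

## A Notations

We write $D=d+1$, $\Omega_\tau=\Omega\times(0,\tau)$, and

$$
(g,h)_\epsilon=\int_{\Omega_T}e^{-t/\epsilon}g\cdot h,\qquad|g|_\epsilon^2=(g,g)_\epsilon .
$$

Thus $\|v\|_\epsilon^2=|v_t|_\epsilon^2+\epsilon^{-1}|\nabla v|_\epsilon^2$. Norms and inner products without a subscript are those of $L^2(\Omega_T)$.

The positive constants $c,C$ may change from line to line. They depend only on $\Omega,\omega,T,b_0,k,s$ and, where present, on $p,u^\circ,\gamma$. They never depend on $K,R,\epsilon,\beta,\eta$. Since $\Lambda\ge\max\{2,K,R,1/\epsilon\}$, any constant times a monomial in $K,R,1/\epsilon$ is at most $\Lambda^C$.

## B Derivation for the Loss Functions

For $v\in V$, integration by parts gives

$$
2(v_t,v)_\epsilon=\epsilon^{-1}|v|_\epsilon^2+e^{-T/\epsilon}\|v(\cdot,T)\|_{L^2(\Omega)}^2.
$$

Expanding the square and using the triangle inequality, we obtain

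$$
|v_t-v/\epsilon|_\epsilon\le|v_t|_\epsilon,\qquad|v|_\epsilon\le2\epsilon|v_t|_\epsilon . \tag{B.1}
$$

Together with $\int_0^Te^{-t/\epsilon}dt\le\epsilon$, this yields

$$
\begin{gathered}
\|v\|_\epsilon\le C\|v\|_{W^{1,\infty}(\Omega_T)},\qquad\|v\|_\epsilon\le\epsilon^{-1/2}\|v\|_{H^1(\Omega_T)},\\
\|v\|_{L^2(0,\tau;H^1(\Omega))}\le2e^{\tau/(2\epsilon)}\|v\|_\epsilon .
\end{gathered}\tag{B.2}
$$

Substituting $f=u_t-\Delta u$ and using (2.1), we find

$$
J_\theta(v;u)=\tfrac12\|v\|_\epsilon^2-\mathcal B_\theta(u,v), \tag{B.3}
$$

where

$$
\mathcal B_0(u,v)=\epsilon^{-1}(u_t,v)_\epsilon+\epsilon^{-1}(\nabla u,\nabla v)_\epsilon,\qquad
\mathcal B_1(u,v)=(u_t,v_t)_\epsilon+\epsilon^{-1}(\nabla u,\nabla v)_\epsilon .
$$

The first identity of this appendix and (B.1) show that, for both values of $\theta$,

$$
|\mathcal B_\theta(u,v)|\le2\|u\|_\epsilon\|v\|_\epsilon,\qquad\mathcal B_\theta(v,v)\ge\tfrac14|v|_\epsilon^2 . \tag{B.4}
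$$

**Proof of Proposition 2.1.** The two representations follow by completing the square in (B.3). Testing the optimality condition for $u_\epsilon$ with $\epsilon e^{t/\epsilon}\psi$ gives

$$
\epsilon(\partial_tu_\epsilon,\psi_t)+(\partial_tu_\epsilon,\psi)+(\nabla u_\epsilon,\nabla\psi)=(f,\psi),\qquad\psi\in V. \tag{B.5}
$$

For $\psi=u_\epsilon-u^*$, we obtain

$$
\epsilon\|\psi_t\|^2+\tfrac12\|\psi(\cdot,T)\|_{L^2(\Omega)}^2+\|\nabla\psi\|^2=-\epsilon(u_t^*,\psi_t)\le C\epsilon\big(\|\psi\|+\|\psi(\cdot,T)\|_{L^2(\Omega)}\big),
$$

where the last step is an integration by parts in $t$. By the Poincaré and Young inequalities, the left side is at most $C\epsilon^2$. This gives both bounds. ∎

## C Proof of Main Results

### C.1 The Horizon

We first show that a neuron can always be put to use at early times, so a minimizer has none to spare for late times. We then show that, after the random perturbation, all near-minimizers almost coincide at early times. Lemma D.2 extends this agreement to the whole domain.

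We abbreviate $J=J_\theta(\cdot\,;u)$ and $\mathcal B=\mathcal B_\theta$. The constant $A$ is chosen last. The hypothesis $t_*\le T$ gives $\epsilon\le T/(A\log2)$, so we may assume that $\epsilon$ is smaller than any fixed constant.

**Lemma C.1 (A priori bounds).** *There is a constant $C_*$ such that, for all $u\in\mathcal U$,*

$$
\mathcal M_1(u)\subset\mathcal C:=\{v\in\mathcal N_{K,R}:\|v\|_\epsilon\le C_*\}.
$$

*If $\rho F\in\mathcal C$, with $F=P+\sum a_jg_j$ as in the definition of $\mathcal N_{K,R}$, then $\|F\|_{W^{k,\infty}(B)}\le\Lambda^C$. The set $\mathcal C$ is compact in $V$.*

*Proof.* The inclusion follows from $J(v)\le J(0)+1=1$ and (B.2)–(B.4).

Every neuron satisfies $\|\rho g\|_\epsilon\le C$, so $|\rho P|_\epsilon\le CR$. There is a ball of radius $c\epsilon$ in $\Omega_T$ on which $\rho\ge c\epsilon$ and $t\le\epsilon$. Equivalence of norms on polynomials, rescaled to this ball, bounds the coefficients of $P$ by $\Lambda^C$. The remaining claims follow. ∎

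From now on $u$ is given by (3.1).

**Lemma C.2 (There is always a useful neuron).** *There is a constant $A_1$ such that every $v\in\mathcal N_{K,R}$ admits a neuron $g$ with $|J'(v)[\rho g]|\ge\Lambda^{-A_1}$.*

*Proof.* Put $f_\theta=u_t-\Delta u-\theta\epsilon u_{tt}$ and $\mathcal L=-\epsilon\partial_t^2+\partial_t-\Delta$. If $\varphi\in C_c^\infty(\Omega_T)$ and $v$ is smooth near the support of $\varphi$, then

$$
J'(v)[\varphi]=\epsilon^{-1}(\mathcal Lv-f_\theta,\varphi)_\epsilon .
$$

Let $f^\circ$ be the source of $u^\circ$, and choose $x_0\in\Omega$ with $\partial_t^{k+2}f^\circ(x_0,0)\ne0$. We have $\partial_t^{k+2}f_\theta=\partial_t^{k+2}f^\circ+O(\gamma+\epsilon)$ uniformly. For small $\gamma$ and $\epsilon$, this function has a constant sign and modulus at least $c$ on the ball of radius $\epsilon/4$ about $(x_0,\epsilon/2)$. That ball lies in $\Omega_T$, and $\rho\ge c\epsilon$ on it.

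The $r$-neighborhoods of the $K$ kinks cover a volume of at most $CKr\epsilon^{D-1}$ in the concentric ball of radius $\epsilon/8$. For $r=c\epsilon/K$ they cannot cover all of it. Hence the larger ball contains a ball $B'$ of radius $r$ that meets no kink. On $B'$, both $v$ and $\mathcal Lv$ are polynomials in $t$ of degree at most $k+1$.

Let $\chi\ge0$ be a fixed bump function rescaled to $B'$, and take $\varphi=e^{t/\epsilon}\partial_t^{k+2}\chi$. Integration by parts removes $\mathcal Lv$ and gives

$$
|J'(v)[\varphi]|=\epsilon^{-1}\Big|\int\chi\,\partial_t^{k+2}f_\theta\Big|\ge cr^D\ge\Lambda^{-C}.
$$

Also $\|\varphi/\rho\|_{C^s}\le\Lambda^C$. By Lemma D.1, $\varphi=\int\rho g\,d\mu(g)$ for a measure of total variation at most $\Lambda^C$. Some neuron therefore satisfies the claim. ∎

For a constant $A_2\ge2$ to be fixed below, put

$$
\delta=\Lambda^{-A_2},\qquad\tau=A_2\,\epsilon\log\Lambda,\qquad E=\{x:\operatorname{dist}(x,\Omega^c)\ge\delta\}\times[\delta,\tau-\delta].
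$$

We will take $A\ge A_2$, so that $\tau\le t_*$. Since $\Omega$ is smooth and connected, $E$ is nonempty and connected when $A_2$ is large. Call a neuron *idle* if its kink misses $E$.

**Lemma C.3 (Exchange).** *If $A_2$ is large enough, then for $0\le\eta\le1$ the idle neurons of any $v\in\mathcal M_\eta(u)$ satisfy*

$$
m:=\sum_{j\text{ idle}}|a_j|\le\Lambda^C\eta .
$$

*Proof.* Assume $m>0$. On $E$, an idle neuron $g_j$ equals a polynomial $q_j$, which is either $0$ or $(w_j\cdot z-b_j)^k$. Hence

$$
\|\rho(g_j-q_j)\|_\epsilon^2\le\frac C\epsilon\int_{\Omega_T\setminus E}e^{-t/\epsilon}\le C\Big(\frac\delta\epsilon+e^{-\tau/\epsilon}\Big)\le C\Lambda^{1-A_2}=:\kappa^2,
$$

with $C$ independent of $A_2$. Thus $h=\sum_{j\text{ idle}}a_j\rho(g_j-q_j)$ satisfies $\|h\|_\epsilon\le m\kappa$.

Let $g$ be the neuron from Lemma C.2 and put $\Gamma=\Lambda^{-A_1}$. Let $C_0\ge1$ bound $2\|\rho g\|_\epsilon^2$ over all neurons. Choose $a$ with the sign of $J'(v)[\rho g]$ and with $|a|=m\Gamma/(C_0R)$.

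The function $\tilde v=v-h-a\rho g$ belongs to $\mathcal N_{K,R}$. Indeed, we have removed at least one neuron and total weight $m$, changed the polynomial, and added one neuron of weight $|a|\le m$.

Lemma C.1 gives $|J'(v)[h]|\le Cm\kappa$. Since $C_0|a|\le\Gamma$,

$$
\begin{aligned}
J(\tilde v)-J(v)&\le Cm\kappa-|a|\Gamma+m^2\kappa^2+\tfrac12C_0a^2\\
&\le m\Big(C\kappa+R\kappa^2-\frac{\Gamma^2}{2C_0R}\Big).
\end{aligned}
$$

For large $A_2$, the right side is at most $-m\Gamma^2/(4C_0R)$. The left side is at least $-\eta$, and the claim follows. ∎

We fix this value of $A_2$.

**Lemma C.4 (Isolation).** *Let $0<\eta\le1$. With probability at least $1-1/\Lambda$, all $v,v'\in\mathcal M_\eta(u)$ satisfy $|v-v'|_\epsilon\le\Lambda^C\eta^c$.*

*Proof.* **Step 1: One coefficient.** Write $\gamma_n=\gamma n^{-s-2}$ and

$$
W(\xi)=\min_{v\in\mathcal C}\Big\{J_\theta(v;u^\circ)-\sum_n\gamma_n\xi_n\mathcal B(\rho e_n,v)\Big\}.
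$$

In each coordinate $\xi_n\in\mathbb R$, the function $W$ is concave. It is also $C$-Lipschitz in that coordinate, by (B.2) and (B.4).

Let $\xi^\pm$ be obtained from $\xi$ by adding $\pm\sqrt\eta$ to the $n$-th coordinate, and set

$$
\Delta_n=2W(\xi)-W(\xi^+)-W(\xi^-)\ge0 .
$$

Integrating over $\xi_n\in[-1,1]$ leaves two differences of integrals of $W$ over adjacent intervals of length $\sqrt\eta$. The Lipschitz bound therefore gives $\mathbb E\Delta_n\le C\eta$.

For $v,v'\in\mathcal M_\eta(u)\subset\mathcal C$, we have

$$
\begin{aligned}
W(\xi^+)&\le W(\xi)+\eta-\sqrt\eta\,\gamma_n\mathcal B(\rho e_n,v),\\
W(\xi^-)&\le W(\xi)+\eta+\sqrt\eta\,\gamma_n\mathcal B(\rho e_n,v').
\end{aligned}
$$

Adding these inequalities, and then exchanging $v$ and $v'$, gives

$$
\gamma_n|\mathcal B(\rho e_n,v-v')|\le X_n:=2\sqrt\eta+\Delta_n/\sqrt\eta .
$$

The variable $X=\sum_nn^{-2}X_n$ has mean at most $C\sqrt\eta$. By Markov's inequality, $X\le C\Lambda\sqrt\eta$ with probability at least $1-1/\Lambda$. On this event,

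$$
|\mathcal B(\rho e_n,v-v')|\le C\Lambda\sqrt\eta\;n^{s+4}\qquad\text{for all }n\text{ and all }v,v'\in\mathcal M_\eta(u). \tag{C.1}
$$

**Step 2: All coefficients.** Write $v-v'=\rho F$ and let $0<h\le1$. Mollify $F$ at radius $h/2$, and multiply by a fixed cutoff that equals $1$ on $\Omega_T$ and is supported in its $\frac12$-neighborhood. Call the result $G$, and put $q=D(s+6)$.

The gradient of a neuron is bounded, and it is Lipschitz on each side of the kink. With Lemma C.1, this gives

$$
\|G\|_{C^q}\le\Lambda^Ch^{-q},\qquad\|F-G\|_{H^1(\Omega_T)}\le\Lambda^Ch^{1/2}.
$$

The coefficient of $e_n$ in $G$ is at most $C\|G\|_{C^q}n^{-s-6}$ in modulus. By (C.1), (B.2) and (B.4),

$$
\tfrac14|\rho F|_\epsilon^2\le\mathcal B(\rho G,\rho F)+\mathcal B(\rho(F-G),\rho F)\le\Lambda^C\big(\sqrt\eta\,h^{-q}+h^{1/2}\big).
$$

Taking $h=\eta^{1/(2q+1)}$ proves the lemma. ∎

**Proof of Theorem 3.1.** Part (i) is Lemma C.3 with $\eta=0$.

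For part (ii), take $\eta=\Lambda^{-A_3}$ with $A_3$ to be chosen, and work on the event of Lemma C.4. The constants below do not depend on $A_3$. Let $v,v'\in\mathcal M_\eta(u)$ and write $v-v'=\rho F$. Since $e^{\tau/\epsilon}=\Lambda^{A_2}$,

$$
\|\rho F\|_{L^2(\Omega_\tau)}\le\Lambda^C\eta^c .
$$

Let $S$ be the $\delta/2$-neighborhood of $E$. A ball of radius $h\le\delta/4$ centered in $S$ lies in $\Omega_\tau$, and $\rho\ge c\delta^2$ on it. The function $F$ is $\Lambda^C$-Lipschitz, so averaging over such balls gives

$$
\sup_S|F|\le\Lambda^C\big(h+h^{-D/2}\eta^c\big).
$$

Take $h=\frac\delta4\eta^{c/D}$. After decreasing $c$, we obtain $\sup_S|F|\le\Lambda^C\eta^c$.

By Lemma C.3, deleting the idle neurons changes $F$ by at most $\Lambda^C\eta$ on $B$. At most $2K$ neurons remain, with total weight at most $2R$. Each remaining kink contains the center of a ball of radius $\delta/2$ lying in $S$. For large $A_3$, Lemma D.2 applies to the remaining network divided by $2R$, and gives

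$$
\|v-v'\|_{L^\infty(\Omega_T)}\le\Lambda^C\eta^c .
$$

Fix $A_3$ so that the right side is at most $1/\Lambda$.

Finally, suppose that $u'\in\mathcal U$ agrees with $u$ for $t\le t_*$. Then $\|u-u'\|_\epsilon^2\le Ce^{-t_*/\epsilon}=C\Lambda^{-A}$. By (B.3) and (B.4), the two losses differ by at most $C\Lambda^{-A/2}$ on $\mathcal C$, which contains the near-minimizers of both. For large $A$ it follows that

$$
\mathcal M_{\Lambda^{-A}}(u)\cup\mathcal M_{\Lambda^{-A}}(u')\subset\mathcal M_{\Lambda^{-A_3}}(u).
$$

This proves (ii). ∎

### C.2 Lower Bound on the Error

**Lemma C.5.** *There are constants $A,c_*>0$ with the following property. If $\theta\in\{0,1\}$ and $A\epsilon\log\Lambda\le T/2$, then there is $u^*\in\mathcal U$ such that $\|v-u^*\|\ge c_*$ for all $v\in\mathcal M_{\Lambda^{-A}}(u^*)$.*

*Proof.* Fix a nondegenerate $u^\circ$ and an admissible $\gamma$. Fix a smooth function $\Psi(t)$ that vanishes for $t\le T/2$ and satisfies $\|\Psi\|_{C^s}\le\frac14$ and $\|\rho\Psi\|>0$.

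Theorem 3.1 remains true when $A$ is increased. Since $1/\Lambda\le\epsilon\le T/(A\log2)$, we may assume that $|\Omega_T|^{1/2}/\Lambda\le\frac12\|\rho\Psi\|$.

Take a realization $u$ for which Theorem 3.1(ii) holds, and put $u'=u+\rho\Psi\in\mathcal U$. For all $v\in\mathcal M_{\Lambda^{-A}}(u)$ and $v'\in\mathcal M_{\Lambda^{-A}}(u')$,

$$
\|v-u\|+\|v'-u'\|\ge\|\rho\Psi\|-\|v-v'\|\ge\tfrac12\|\rho\Psi\| .
$$

Taking infima over $v$ and $v'$ shows that $u$ or $u'$ has the required property, with $c_*=\frac14\|\rho\Psi\|$. ∎

**Proof of the lower bound in Theorem 3.2.** Since $R\le K^p$, there is $c_0>0$ such that $A\epsilon\log\Lambda\le T/2$ whenever $K$ is large and $\epsilon\le c_0/\log K$.

**Case I: $\epsilon\le c_0/\log K$.** Lemma C.5 with $\theta=0$ gives an error of at least $c_*$.

**Case II: $\epsilon>c_0/\log K$.** We show that the network reproduces the bias of $u_\epsilon$ on $\Omega_{\tau_0}$, where $\tau_0=\frac12\min\{T,c_0\}$.

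Let $\phi$ be the first Dirichlet eigenfunction of $-\Delta$, with eigenvalue $\lambda$. The quotient $\phi/\omega$ is smooth on $\overline\Omega$. Take $u^*=a\phi(x)t^2$, with $a>0$ to be chosen. Then $u_\epsilon=a\phi(x)y(t)$, where

$$
-\epsilon y''+y'+\lambda y=2t+\lambda t^2,\qquad y(0)=0,\quad y'(T)=0 .
$$

The difference $y-t^2$ solves the same differential equation with right side $2\epsilon$. Testing it against a fixed $\chi\in C_c^\infty(0,\tau_0)$ with $\int\chi=1$ gives $2\epsilon\le C\|y-t^2\|_{L^2(0,\tau_0)}$. Hence

$$
\|u_\epsilon-u^*\|_{L^2(\Omega_{\tau_0})}\ge c_1a\epsilon . \tag{C.2}
$$

Let $-\mu<0<\nu$ be the roots of $\epsilon r^2-r-\lambda=0$. Then $\mu\le\lambda$ and $\nu=\mu+1/\epsilon$. Explicitly,

$$
y=y_0+c_\epsilon(e^{\nu t}-e^{-\mu t}),\qquad y_0=t^2+\frac{2\epsilon}\lambda(1-e^{-\mu t}),\qquad|c_\epsilon|\le C\nu^{-1}e^{-\nu T}.
$$

It follows that $\|u_\epsilon-a\phi y_0\|_\epsilon\le C_1ae^{-T/(2\epsilon)}$. Choose $\epsilon_0>0$, independent of $a$, such that $2C_1e^{-T/(4\epsilon)}\le c_1\epsilon/2$ for $\epsilon\le\epsilon_0$.

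Put $\tilde u=a\phi y_0$ if $\epsilon\le\epsilon_0$, and $\tilde u=u_\epsilon$ otherwise. In both cases $\tilde u=\rho U$ with $\|U\|_{C^s}\le Ca$, uniformly in $\epsilon$. Fix $a$ so small that $u^*\in\mathcal U$ and $R_0\|U\|_{C^s}\le1$.

By Lemma D.1, some element of $\mathcal N_{K,R}$ is within $CK^{-1/2}$ of $\tilde u$ in the norm $\|\cdot\|_\epsilon$. By Proposition 2.1, $\hat u$ is a nearest point to $u_\epsilon$ in this norm. Using (B.2) and $e^{\tau_0/(2\epsilon)}\le\min\{e^{T/(4\epsilon)},K^{1/4}\}$, we get

$$
\|\hat u-u_\epsilon\|_{L^2(\Omega_{\tau_0})}\le2e^{\tau_0/(2\epsilon)}\big(\|\tilde u-u_\epsilon\|_\epsilon+CK^{-1/2}\big)\le\tfrac12c_1a\epsilon+CK^{-1/4}.
$$

With (C.2), the error is at least $\frac12c_1a\epsilon-CK^{-1/4}$. This exceeds $c/\log K$ for large $K$. ∎

### C.3 Upper Bound on the Error

**Proof of the upper bound in Theorem 3.2.** Let $(\lambda_j,\phi_j)$ be the Dirichlet eigenpairs of $-\Delta$, and put $\nu_n=(n+\frac12)\pi/T$ for $n\ge0$. After normalization, the functions $\phi_j(x)\sin(\nu_nt)$ form an orthonormal basis of $L^2(\Omega_T)$ and an orthogonal basis of $V$ for the $H^1$ inner product.

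Let $c_{jn}$ be the coefficients of $u_\epsilon$. Testing (B.5) with these functions and using Proposition 2.1 gives

$$
\sum_{j,n}(\epsilon\nu_n^2+\lambda_j)^2c_{jn}^2=\|f-\partial_tu_\epsilon\|^2\le C .
$$

For $N\ge1$, let $u^N$ be the partial sum over $\nu_n^2+\lambda_j\le N$. Then

$$
\|u_\epsilon-u^N\|_{H^1(\Omega_T)}\le C\epsilon^{-1}N^{-1/2}.
$$

The number of terms in $u^N$ is polynomial in $N$. By elliptic regularity, each $C^m(\overline\Omega)$ norm of $\phi_j$ is polynomial in $\lambda_j$. Division by $\omega$ and by $t$ costs one derivative each. After extension to $\mathbb R^D$, we therefore have $u^N=\rho U$ with $\|U\|_{C^s}\le CN^C$.

Take $N=K^{2\alpha}$, where $\alpha\in(0,\frac14]$ is so small that $R_0\|U\|_{C^s}\le\min\{K^{1/4},K^p\}$ for large $K$. Lemma D.1, Proposition 2.1 and (B.2) give

$$
\|\hat u-u_\epsilon\|_\epsilon\le C\epsilon^{-3/2}K^{-\alpha}+CK^{-1/4}.
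$$

Now (3.2) follows from (B.2) and the bias bound in Proposition 2.1. For $\tau=T$ and $\epsilon=T/(\alpha\log K)$, the second term in (3.2) is $O(K^{-\alpha/2}(\log K)^{3/2})$. This completes the proof. ∎

### C.4 The Loss with Labels

**Proof of Theorem 3.3.** (i) Up to a constant, $L_{\epsilon,\beta}(v)$ is the squared distance from $v$ to $u^*$ in the Hilbert norm whose square is $\|\cdot\|_{H^1_tH^1_x}^2+\frac\beta2\|\cdot\|_\epsilon^2$. For $k\ge2$, every $\rho g$ has squared norm at most $C(1+\beta)$. Lemma D.1 and (B.2) give

$$
\Big(1+\frac\beta8e^{-T/\epsilon}\Big)\|\hat u-u^*\|^2\le\frac{C(1+\beta)}K,
$$

which implies (i).

(ii) Let $v_0$ minimize $J_1(\cdot\,;u^*)$ over $\mathcal N_{K,R}$. Lemma C.1 gives $\|v_0-u^*\|_{H^1_tH^1_x}^2\le\Lambda^{C_2}$, uniformly over $u^*\in\mathcal U$. From $L_{\epsilon,\beta}(\hat u)\le L_{\epsilon,\beta}(v_0)$ we obtain

$$
J_1(\hat u;u^*)\le J_1(v_0;u^*)+\Lambda^{C_2}/\beta .
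$$

The hypotheses give $\epsilon\log\Lambda\le c+\epsilon\log(2/\epsilon)$. For small $c$, this implies $(A+C_2)\epsilon\log\Lambda\le T/2$, where $A$ is the constant of Lemma C.5. Hence $\beta\ge e^{T/\epsilon}\ge\Lambda^{A+C_2}$, so $\hat u\in\mathcal M_{\Lambda^{-A}}(u^*)$ for $\theta=1$. Lemma C.5 proves (ii). ∎

### C.5 Self-Debiasing

**Proof of Theorem 3.4.** Put $r^j=v^j-u^*$. By Proposition 2.1 and the bilinearity of $M_\epsilon$, the functional (3.3) equals, up to a constant,

$$
Q_j(v)=\tfrac12\|v-u^*\|_\epsilon^2+M_\epsilon(v-u^*,r^j).
$$

Let $\mathcal K$ be the closed convex hull of $\mathcal N_{K,R}$ in $V$. It contains $u^*$ by Lemma D.1. Let $\tilde v$ minimize $Q_j$ over $\mathcal K$.

**Step 1: Comparison with the convex problem.** For $v$ in the convex hull, the random network $v_K$ of Lemma D.1 satisfies

$$
\mathbb EQ_j(v_K)=Q_j(v)+\tfrac12\mathbb E\|v_K-v\|_\epsilon^2\le Q_j(v)+CR^2/K .
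$$

Hence $Q_j(v^{j+1})\le Q_j(\tilde v)+CR^2/K+\eta$. Strong convexity on $\mathcal K$ gives $\|v^{j+1}-\tilde v\|_\epsilon\le C\zeta$.

**Step 2: Decrease of the error.** Put $\tilde r=\tilde v-u^*$. The optimality condition $Q_j'(\tilde v)[u^*-\tilde v]\ge0$, together with (2.1) and (B.1), gives

$$
\|\tilde r\|_\epsilon^2\le(\tilde r_t-\tilde r/\epsilon,\ r_t^j)_\epsilon\le\tfrac12|\tilde r_t|_\epsilon^2+\tfrac12|r_t^j|_\epsilon^2 .
$$

With $x_j=|r_t^j|_\epsilon$, this reads $|\tilde r_t|_\epsilon^2+\frac2\epsilon|\nabla\tilde r|_\epsilon^2\le x_j^2$. Step 1 and the triangle inequality yield

$$
x_{j+1}^2+\frac2\epsilon|\nabla r^{j+1}|_\epsilon^2\le(x_j+C\zeta)^2 . \tag{C.3}
$$

Since $x_0\le C$ and $n\zeta\le2$, it follows that $x_j\le C$ for $j\le n$. The right side of (C.3) is therefore at most $x_j^2+C\zeta$. Summing over $j<n$ gives $\sum_{j=1}^n|\nabla r^j|_\epsilon^2\le C$. Removing the weight costs a factor $e^{T/\epsilon}$, and the Poincaré inequality and $1/n\le\zeta$ finish the proof. ∎

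## D Useful Technical Tools

The first lemma is the classical integral representation combined with Maurey's sampling argument; see Barron (1993) and Klusowski and Barron (2018). We write $|\mu|$ for the total variation of a measure.

**Lemma D.1 (Approximation).** *There is $R_0\ge1$ such that every $U$ with $\|U\|_{C^s(\mathbb R^D)}<\infty$ can be written on $B$ as $U=\int g\,d\mu(g)$, where $\mu$ is a signed measure on the neurons and $|\mu|\le R_0\|U\|_{C^s}$.*

*If $v=\rho(P+\int g\,d\mu)$ with $\deg P\le k$ and $|\mu|\le R$, there is a random $v_K\in\mathcal N_{K,R}$ with $\mathbb Ev_K=v$ and*

$$
\mathbb E\|v_K-v\|_H^2\le\frac{|\mu|^2}K\sup_g\|\rho g\|_H^2
$$

*for each of the Hilbert norms $\|\cdot\|_H$ used above.*

*Proof.* Multiply $U$ by a cutoff equal to $1$ on $B$. Since $s\ge D+k+2$, its Fourier transform then satisfies $\int|\hat U(\xi)|(1+|\xi|)^{k+1}d\xi\le C\|U\|_{C^s}$. For $w=\xi/|\xi|$ and $z\in B$, Taylor's formula at $-b_0$ gives

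$$
e^{i\xi\cdot z}=P_\xi(z)+\frac{(i|\xi|)^{k+1}}{k!}\int_{-b_0}^{b_0}\sigma(w\cdot z-b)\,e^{i|\xi|b}\,db,
$$

where $P_\xi$ has degree at most $k$ and coefficients $O((1+|\xi|)^k)$. Insert this in the inversion formula and take real parts. The polynomial part is also a combination of neurons with bounded coefficients, because the functions

$$
(w\cdot z-b)^k=\sigma(w\cdot z-b)+(-1)^k\sigma(b-w\cdot z)
$$

span the polynomials of degree at most $k$.

For the second claim, draw $K$ neurons independently from the normalized variation measure of $\mu$. Give each the weight $\pm|\mu|/K$ according to the sign of $\mu$, and compute the variance. ∎

The next lemma says that a shallow network is stably determined by its values on any region that all its kinks pass through. The exponent does not depend on the width, and the kinks need not be separated. Step 2 uses sparsity to recover missing low frequencies, in the spirit of Donoho and Stark (1989).

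**Lemma D.2 (Extrapolation).** *There are $C,\vartheta>0$, depending only on $D,k,b_0$, with the following property. Let $0<\delta\le1$ and let $S\subset B$ contain an open ball of radius $\delta$. Let*

$$
F=P+\sum_{j=1}^Ka_j\sigma(\ell_j),\qquad\ell_j(z)=w_j\cdot z-b_j,\quad|w_j|=1,\quad\sum_j|a_j|\le1,\quad\deg P\le k .
$$

*Suppose that each kink $\{\ell_j=0\}$ contains the center $p_j$ of an open ball of radius $\delta$ lying in $S$. If $\sup_S|F|\le\eta$ for some $\eta\in(0,1]$, then*

$$
\sup_B|F|\le CK^3\delta^{-2k-2}\eta^\vartheta .
$$

*Proof.* **Step 1: High frequencies in one ball.** Fix a ball of radius $\delta$ in $S$ with center $p$, and fix a coordinate direction $\iota$. Write $z=p+(y,r)$, where $r$ is the coordinate in that direction and $y\in\mathbb R^{D-1}$.

Neurons with $w_{j\iota}=0$ do not depend on $r$, and we omit them from the sums in Steps 1–3. For the others, write

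$$
\ell_j=w_{j\iota}(r-\alpha_j\cdot y-\beta_j),\qquad c_j=k!\,a_j\operatorname{sgn}(w_{j\iota})\,w_{j\iota}^k .
$$

For fixed $y$, the distribution $\partial_r^{k+1}F$ is the sum of point masses $c_j$ at $r=\alpha_j\cdot y+\beta_j$. Since $|\alpha_j|\le1/|w_{j\iota}|$ and $k\ge1$, we have $\sum_j|c_j|(1+|\alpha_j|)\le2\,k!$.

Choose $\chi\in C_c^\infty(-\delta/4,\delta/4)$ with $0\le\chi\le1$, with $\chi=1$ on $[-\delta/8,\delta/8]$, and with $|\chi^{(m)}|\le C\delta^{-m}$ for $m\le k+1$. For $|y|\le\delta/4$, integrating $F$ against $\partial_r^{k+1}(\chi(r)e^{i\lambda r})$ gives

$$
\Big|\sum_jc_j\,\chi(\alpha_j\cdot y+\beta_j)\,e^{i\lambda(\alpha_j\cdot y+\beta_j)}\Big|\le C\eta\,(\delta^{-1}+|\lambda|)^{k+1}.
$$

Let $\nu$ be the measure on $\mathbb R^D$ with mass $c_j\chi(\beta_j)$ at $(\alpha_j,\beta_j)$. Its Fourier transform is

$$
\Phi(\xi,\lambda)=\sum_jc_j\,\chi(\beta_j)\,e^{i(\xi\cdot\alpha_j+\lambda\beta_j)} .
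$$

Take $y=\xi/\lambda$ and use $|\chi(\alpha_j\cdot y+\beta_j)-\chi(\beta_j)|\le C|\alpha_j||y|/\delta$. This gives

$$
|\Phi(\xi,\lambda)|\le C\eta\,(\delta^{-1}+|\lambda|)^{k+1}+\frac{C|\xi|}{\delta|\lambda|} \tag{D.1}
$$

when $|\xi/\lambda|\le\delta/4$. Since $|\Phi|\le k!$, the bound (D.1) holds for all $\xi$ and all $\lambda\ne0$.

**Step 2: Low frequencies from sparsity.** Let $L\ge1$ and $h=L^{-2(D+2)}$. Convolve the indicator of $\bigcup_j[\beta_j-h,\beta_j+h]$ with a standard mollifier of radius $h$. The resulting function $G$ equals $1$ at every $\beta_j$, and

$$
G(r)=\int\hat G(\mu)e^{i\mu r}d\mu,\qquad|\hat G(\mu)|\le CKh\,(1+h|\mu|)^{-k-3}.
$$

Consequently,

$$
\Phi(\xi,\lambda)=\int\hat G(\mu)\,\Phi(\xi,\lambda+\mu)\,d\mu .
$$

Let $|(\xi,\lambda)|\le L$. The region $|\lambda+\mu|\le h^{-1/2}$ contributes at most $CKh^{1/2}$. On its complement we use (D.1) and $L\le1/h$. Altogether,

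$$
|\Phi(\xi,\lambda)|\le CK\delta^{-k-1}\big(Lh^{1/2}+\eta h^{-k-1}\big). \tag{D.2}
$$

**Step 3: Lipschitz test functions.** Let $H$ be Lipschitz and compactly supported in $\mathbb R^D$. Convolve it with a fixed Schwartz kernel of integral one, rescaled to have spectrum in the ball of radius $L$. This changes $H$ by at most $C\operatorname{Lip}(H)/L$ uniformly. Fourier inversion and (D.2) give

$$
\Big|\int H\,d\nu\Big|\le\frac{C\operatorname{Lip}(H)}L+C\|H\|_{L^1}K\delta^{-k-1}\big(L^{-1}+\eta L^{D+2(D+2)(k+1)}\big).
$$

Put $\vartheta=1/\big(D+1+2(D+2)(k+1)\big)$ and $L=\eta^{-\vartheta}$. Then

$$
\Big|\int H\,d\nu\Big|\le CK\delta^{-k-1}\eta^\vartheta\big(\operatorname{Lip}(H)+\|H\|_{L^1}\big). \tag{D.3}
$$

**Step 4: Gluing.** For each $j$, choose a direction $\iota_j$ with $|w_{j\iota_j}|\ge D^{-1/2}$. Let $\nu_j$ be the measure of Step 1 for the center $p_j$ and the direction $\iota_j$. On affine functions $\ell$ with unit gradient, define

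$$
\psi_j(\ell)=\Big(1-\frac{16\sqrt D}\delta\min_\pm\sup_B|\ell\pm\ell_j|\Big)_+,\qquad\pi_j=\frac{\psi_j}{\max\{1,\sum_m\psi_m\}} .
$$

The functions $\pi_j$ are even and $CK/\delta$-Lipschitz. Since $\psi_m(\ell_m)=1$, we have $\sum_j\pi_j(\ell_m)=1$ for every $m$.

If $\pi_j(\ell)>0$, then $|\partial_{\iota_j}\ell|\ge1/(2\sqrt D)$ and $|\ell(p_j)|\le\delta/(16\sqrt D)$. In the coordinates $(y,r)$ attached to $(p_j,\iota_j)$, this implies $\ell=\pm\ell_{\alpha,\beta}$, where

$$
\ell_{\alpha,\beta}=\frac{r-\alpha\cdot y-\beta}{\sqrt{1+|\alpha|^2}},\qquad|\alpha|\le2\sqrt D,\quad|\beta|\le\delta/8 .
$$

In particular, $\chi(\beta)=1$.

Put $\tilde\sigma(r)=\sigma(r)-\frac12r^k=\frac12\operatorname{sgn}(r)r^k$. It satisfies $\tilde\sigma(ar)=\operatorname{sgn}(a)a^k\tilde\sigma(r)$ for real $a$. Fix $z\in B$, write $z=p_j+(y,r)$, and define

$$
H_j(\alpha,\beta)=\frac1{k!}\,\pi_j(\ell_{\alpha,\beta})\,\tilde\sigma(r-\alpha\cdot y-\beta).
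$$

This function is supported in a fixed bounded set, and $\operatorname{Lip}(H_j)+\|H_j\|_{L^1}\le CK/\delta$. By the definition of the masses of $\nu_j$,

$$
\sum_ma_m\tilde\sigma(\ell_m(z))=\sum_j\sum_m\pi_j(\ell_m)\,a_m\tilde\sigma(\ell_m(z))=\sum_j\int H_j\,d\nu_j .
$$

By (D.3), the left side is at most $CK^3\delta^{-k-2}\eta^\vartheta$ in modulus, uniformly for $z\in B$.

Finally, $F-\sum_ma_m\tilde\sigma(\ell_m)$ is a polynomial of degree at most $k$. It is bounded by $CK^3\delta^{-k-2}\eta^\vartheta$ on a ball of radius $\delta$ in $S$. Passing from that ball to $B$ costs a factor of at most $C\delta^{-k}$, which proves the lemma. ∎
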